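# THE SIZE OF CAUSAL DIAGRAMS WITH PRESCRIBED IDENTIFIABLE JOINT INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

Consider a causal diagram with unobserved variables, an outcome $Y$, and $n$ ordered treatments, each an ancestor of the next and of $Y$. The sets of treatments whose joint effect on $Y$ is nonparametrically identifiable from the observational distribution form a family. We ask how many observed variables a diagram needs in order to have a given family. Every union-closed family containing the empty set occurs, and the number of variables needed is polynomially related to the size of monotone circuits defining the family. If every identifiable effect must be covered by admissibility, the extended front door criterion or the mixed door criterion, then the family must also be closed under deleting the earliest treatment. This restriction is the only one. The number of variables needed is then governed by monotone switching networks, up to a polynomial and a factor $n^{O(\log n)}$. For some families, these criteria raise the number from polynomial to $2^{n^{\Omega(1)}}$.

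*Key Words and Phrases:* causal diagram, hedge, joint intervention, mixed door criterion, monotone circuit, switching network.

## 1. Introduction

This paper studies how the identifiability of a joint intervention can depend on which treatments it includes.

For an illustration, take a process with two controllable settings $X_1,X_2$, intermediate measurements $M_1,M_2$, a recorded covariate $L_1$ and a final quality $Y$. An arc $\leftrightarrow$ stands for an unobserved common cause.

$$X_1\to X_2,\qquad X_1\to M_1\to Y,\qquad X_2\to M_2\to Y,\qquad X_1\leftrightarrow L_1\leftrightarrow M_1,\qquad L_1\to X_2$$

Figure 1. Causal Diagram (1)

The effect of $X_2$ and the joint effect of $X_1$ and $X_2$ are identifiable, while the effect of $X_1$ is not. Now add a second covariate.

$$\text{the edges of Figure 1},\qquad X_2\leftrightarrow L_2\leftrightarrow M_2,\qquad L_2\to X_1$$

Figure 2. Causal Diagram (2)

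The joint effect is still identifiable, but neither single effect is.

Pearl and Robins [8] extended the back door criterion of Pearl [7] to joint interventions. Kuroki and Miyakawa [6] added the extended front door and mixed door criteria, and pointed out a diagram in which a second intervention restores identifiability. We call these three criteria the *door criteria*. They account for every identifiable effect in Figure 1, but none of them applies in Figure 2.

Our problem is the following. Suppose that we prescribe, for each set of treatments, whether its effect is to be identifiable. How large must a diagram be to meet the prescription? Which prescriptions can be met by a diagram for which the door criteria suffice, and at what size?

For a given diagram and a given effect, identifiability is decided by the work of Tian and Pearl [14], Shpitser and Pearl [12] and Huang and Valtorta [5]. Wu and Robeva [15] weakened the conditions for the front door formula, and Freni, Henckel and Weichwald [3] made them necessary and sufficient. All these results keep the treatment set fixed. The closest work in technique is that of Akbari, Etesami and Kiyavash [1]. They encode hitting set problems into obstructions to identifiability, in order to show that choosing experiments is hard, and we use their notion of a hull. That identifiable treatment sets are closed under union follows quickly from the known criterion, and we do not regard it as a contribution. To our knowledge, the questions above have not been treated.

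We show that general diagrams correspond to monotone circuits (Theorem 2). As a by-product, deciding identifiability is P-complete, even for one treatment and one outcome. We then show that the three door criteria all imply one simple graphical condition (Theorem 3). From it we determine the families for which they can suffice, and relate the size of such diagrams to monotone switching networks (Theorem 4). Known lower bounds for monotone computation then give an exponential gap between the two kinds of diagram (Theorem 5).

## 2. Identifiability and monotone computation: Review

### 2.1. Causal diagram and identifiable family

A causal diagram $G$ has a set $V$ of observed vertices, arrows forming no directed cycle, and arcs. A diagram with arbitrary unobserved variables reduces to this form by latent projection [11]. The *size* of $G$ is $|V|$. Variables take finitely many values, with no bound on the number, and the observed distribution $f$ is strictly positive. Graph terminology is collected in the Appendix.

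The set $V$ contains treatments $\mathcal X=\{X_1,\dots,X_n\}$ and an outcome $Y$. As in [6], we assume throughout that $X_i$ is an ancestor of $X_{i+1}$, and $X_n$ of $Y$. For $S\subseteq\mathcal X$, the sets
$$S_{>i}=S\cap\{X_{i+1},\dots,X_n\}\qquad(0\le i\le n)$$
are the *tails* of $S$. We write $f(y|\check s)$ for the distribution of $Y$ when $S$ is set to $s$ by intervention.

DEFINITION 1. (*Identifiable family*)

The set $S$ is identifiable if any two models for $G$ with the same observed distribution have the same $f(y|\check s)$. The family of identifiable subsets of $\mathcal X$ is denoted by $\mathcal I(G)$. It always contains $\emptyset$. □

### 2.2. Complete criterion

Let $D(S)$ be the set of ancestors of $Y$ in $G-S$.

DEFINITION 2. (*Hull: [1]*)

Let $C\subseteq V$ be connected by arcs. A set $F\supseteq C$ *encloses* $C$ if $G[F]$ is connected by arcs and every vertex of $F$ is an ancestor of $C$ in $G[F]$. The union of all such sets also encloses $C$. It is called the hull of $C$ and is written $\langle C\rangle$. □

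An enclosing set strictly larger than $C$ is known as a hedge.

THEOREM 1. (*[5], [12], [14], in the form given in [1]*)

The set $S$ is identifiable if and only if $\langle C\rangle=C$ for every district $C$ of $G[D(S)]$. □

If $\langle C\rangle$ avoids $S$, then its vertices are ancestors of $Y$ in $G-S$. Being connected by arcs, it then equals the district $C$. Therefore

$$S\in\mathcal I(G)\iff \langle C\rangle\cap S=\emptyset\ \text{ for every district $C$ of $G[D(S)]$}.\tag{2.1}$$

For example, take Figure 2. For $S=\{X_i\}$, the set $\{L_i,M_i\}$ is a district of $G[D(S)]$, and $\{X_i,L_i,M_i\}$ encloses it. For $S=\{X_1,X_2\}$, we have $D(S)=\{M_1,M_2,Y\}$. The vertex $L_i$ has no child in its own district of $G$, so $\langle\{M_i\}\rangle=\{M_i\}$. Hence $\mathcal I(G)=\{\emptyset,\{X_1,X_2\}\}$.

### 2.3. Door criteria

Let $T_1,\dots,T_k$ be the members of a nonempty set $S$ in order. Let $Z_1,\dots,Z_k$ be disjoint, possibly empty, subsets of $V\setminus(S\cup\{Y\})$. Put
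$$P_a=\{T_1,\dots,T_{a-1}\}\cup Z_1\cup\dots\cup Z_{a-1},$$
and let $G_a$ be $G$ without the edges pointing into $T_{a+1},\dots,T_k$. Conditions that mention $T_{k+1}$ are void.

DEFINITION 3. (*Admissible and mixed door: [8], [6]*)

The index $a$ is a *back door step* if:

- (B1) $Z_a$ contains no descendant of $T_a$.
- (B2) In $G_a$, the set $P_a\cup Z_a$ blocks every back door path from $T_a$ to $Y$.

It is a *front door step* if:

- (F1) $Z_a$ contains no descendant of $T_{a+1}$.
- (F2) $P_a$ blocks every back door path from $T_a$ to $Z_a$.
- (F3) Every directed path from $T_a$ to $Y$ meets $\{T_{a+1},\dots,T_k\}\cup Z_1\cup\dots\cup Z_a$.
- (F4) In $G_a$, the set $P_a\cup\{T_a\}$ blocks every back door path from $Z_a$ to $Y$.

The sequence $Z_1,\dots,Z_k$ is admissible if every index is a back door step. It satisfies the mixed door criterion if every index is a step of one of the two kinds. □

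DEFINITION 4. (*Extended front door: [6]*)

The sequence satisfies the extended front door criterion if, for all $a\le b$:

- (E1) $Z_a$ contains no descendant of $T_{a+1}$.
- (E2) After deleting the edges into $T_{a+1},\dots,T_b$, the set $(P_b\cup\{T_b\})\setminus\{T_a\}$ blocks every back door path from $T_a$ to $Z_b$.
- (E3) Every directed path from $T_a$ to $Y$ meets $\{T_{a+1},\dots,T_k\}\cup Z_1\cup\dots\cup Z_k$.
- (E4) After deleting the edges into $Z_{b+1},\dots,Z_k$, the set $P_b\cup\{T_b\}$ blocks every back door path from $Z_b$ to $Y$. □

Kuroki and Miyakawa impose some further ordering conditions on their two criteria, for instance that $Z_a$ is a nondescendant of $Z_{a+1}$. Our results hold with or without these. Our necessity arguments use only the conditions listed, and our constructions use only admissibility.

We say that $S$ *satisfies a door criterion* if some sequence satisfies one of the three criteria.

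### 2.4. Circuits and switching networks

A *monotone circuit* is an acyclic system of gates, one of which is the output. A gate is an input variable, the constant 1, an AND of two earlier gates, or an OR of any number of earlier gates. An empty OR has value 0. The size is the number of gates. Restricting OR gates to two inputs at most squares the size, up to a constant.

A *monotone switching network* is an undirected multigraph with two distinct terminals, whose edges are labeled by variables or by 1. Its value is 1 when the edges whose labels have value 1 connect the terminals. Its size is the number of edges.

We use four published results. The first three concern infinite sequences of monotone functions.

- (R1) Some functions of $m$ variables have monotone circuits of polynomial size, but require depth $m^{\Omega(1)}$ in monotone circuits whose gates have two inputs (Raz and McKenzie [10]).
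- (R2) Some functions of $m$ variables are computable in polynomial time, but require monotone circuits of size $2^{m^{\Omega(1)}}$ (Tardos [13]).
- (R3) Directed connectivity on $N$ vertices requires monotone switching networks of size $N^{\Omega(\log N)}$ (Potechin [9]).
- (R4) Evaluating a monotone circuit is P-complete under logarithmic space reductions (Goldschlager [4]).

## 3. Size of general diagrams

### 3.1. Systems defining a family

For $S\subseteq\mathcal X$, let $\ell_j(S)=1$ if $X_j\notin S$, and $\ell_j(S)=0$ otherwise.

DEFINITION 5. (*System*)

A system is a list $g_1,\dots,g_n$ of monotone Boolean functions, where $g_i$ depends on the variables $\ell_j$ with $j\ne i$. It is *triangular* if $g_i$ depends only on those with $j>i$. It defines the family
$$\{S\subseteq\mathcal X:\ g_i(S)=0\text{ for every }X_i\in S\}.$$
For a family $\mathcal F$, let $\mu(\mathcal F)$ be the least total size of $n$ monotone circuits computing a system that defines $\mathcal F$. Let $\sigma(\mathcal F)$ be the least total size of $n$ monotone switching networks computing a triangular system that defines $\mathcal F$. □

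A family is *tail-closed* if it contains all tails of its members. Equivalently, it is closed under deleting the earliest treatment of a member. For a monotone function $\varphi(\ell_2,\dots,\ell_n)$, put
$$\mathcal F_\varphi=\{S:\ X_1\notin S\text{ or }\varphi(S)=0\}.$$
It is defined by the triangular system $\varphi,0,\dots,0$. The first assertion below is the standard description of a union-closed family by implications.

LEMMA 1.

1. A family is defined by a system if and only if it contains $\emptyset$ and is union-closed.
2. It is defined by a triangular system if and only if it is, in addition, tail-closed.
3. In every system defining $\mathcal F_\varphi$, we have $g_1=\varphi$. □

PROOF. Enlarging $S$ cannot increase $g_i(S)$, so a family defined by a system is union-closed. For a triangular system, passing to a tail that contains $X_i$ does not change $g_i$. This proves necessity in 1 and 2.

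Conversely, put $g_i(S)=0$ exactly when some $R\in\mathcal F$ satisfies $X_i\in R\subseteq S\cup\{X_i\}$. This system defines the family of all unions of members of $\mathcal F$, which is $\mathcal F$. If $\mathcal F$ is tail-closed, then $R$ can be replaced by $R_{>i-1}$, so the system is triangular.

For 3, let $X_1\in S$. Since $S_{>1}\in\mathcal F_\varphi$, we have $g_i(S)\le g_i(S_{>1})=0$ for every $X_i\in S_{>1}$. So $S\in\mathcal F_\varphi$ exactly when $g_1(S)=0$. Q.E.D.

### 3.2. Diagrams and circuits

Let $\nu(\mathcal F)$ be the least size of a diagram $G$ with $\mathcal I(G)=\mathcal F$.

THEOREM 2.

A family $\mathcal F$ of subsets of $\mathcal X$ equals $\mathcal I(G)$ for some diagram $G$ if and only if it contains $\emptyset$ and is union-closed. In that case,
$$\nu(\mathcal F)\le 2\mu(\mathcal F)+2n+1,\qquad \mu(\mathcal F)=O\big(n\,\nu(\mathcal F)^4\big).\tag{3.1}$$ □

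PROOF. By Lemma 1, it is enough to convert diagrams into circuits and circuits into diagrams, within these bounds.

*From a diagram to circuits.* Let $G$ have size $p$. Put $g_i(S)=1$ when $X_i$ lies in the hull of some district of $G[D(S\cup\{X_i\})]$. By (2.1), these functions define $\mathcal I(G)$. We compute each of them monotonically.

The basic operation takes the indicator vectors of two sets $A$ and $F$. It returns the vertices that have a directed path to $A$ inside $F$. Start from the empty set, and repeat the following $p$ times: mark $w$ if $w\in F$ and either $w\in A$ or a child of $w$ is marked. This uses $O(p^2)$ gates. The same holds for paths of arcs.

One such operation computes $D=D(S\cup\{X_i\})$ from the variables $\ell_j$ with $j\neq i$. For each $v\in V$, one more computes the district $C_v$ of $v$ in $G[D]$, which is empty if $v\notin D$.

To obtain the hull we iterate, as in [1]. Put $F_0=V$, and let $F_{t+1}$ consist of the vertices that have both a directed path and a path of arcs to $C_v$ inside $F_t$. These sets decrease and contain $\langle C_v\rangle$. When they stop changing, they enclose $C_v$. Hence $F_p=\langle C_v\rangle$, where the hull of the empty set is taken to be empty. Taking the OR over $v$ gives $g_i$ with $O(p^4)$ gates.

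*From circuits to a diagram.* Take circuits for $g_1,\dots,g_n$ with disjoint sets of gates. Begin with the arrows
$$X_i\to X_{i+1}\quad(i<n),\qquad X_i\to M_i\to Y\quad(i\le n).\tag{3.2}$$
Each gate $u$ of the $i$th circuit becomes a vertex. Input gates and AND gates also receive a companion vertex $u'$. The edges are as follows.

| Gate $u$ | Arcs | Arrows |
|---|---|---|
| constant 1 | $u\leftrightarrow M_i$ | $u\to X_i$ |
| input $\ell_j$ | $u\leftrightarrow u'\leftrightarrow M_i$ | $u\to X_i$ and $u'\to X_j$ |
| OR of $v_1,\dots,v_r$ | $u\leftrightarrow M_i$ | $u\to v_1,\dots,u\to v_r$ |
| AND of $v,w$ | $u\leftrightarrow u'\leftrightarrow M_i$ | $u\to v$ and $u'\to w$ |

Finally, join $X_i$ by an arc to the output gate of the $i$th circuit. There is no directed cycle, and the size is within the bound in (3.1).

Let $B_i$ consist of $X_i$, $M_i$ and the vertices made from the $i$th circuit. It is a district of $G$, and its arcs form a tree, which we root at $M_i$.

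Suppose that $X_i\in S$. Apart from $M_i$ and the companions of input gates, a vertex of $B_i$ can reach $Y$ only through $X_i$. Also, every treatment outside $S$ lies in $D(S)$. Therefore
$$C_i:=D(S)\cap B_i=\{M_i\}\cup\{u':\ u\text{ is an input gate of the $i$th circuit with value }1\}.$$
This is a district of $G[D(S)]$, and it is the only one whose hull can contain $X_i$. By (2.1), it remains to show that $X_i\in\langle C_i\rangle$ if and only if $g_i(S)=1$.

Put $F=\langle C_i\rangle\subseteq B_i$. With each vertex, $F$ contains the whole tree path to $M_i$. Moreover, each vertex of $F\setminus C_i$ has a child in $F$. We show by induction along the circuit that every gate $u\in F$ has value 1. For a constant there is nothing to prove.

- If $u$ is an input gate, then $u'\in F$. The only child of $u'$ lies outside $B_i$, so $u'\in C_i$, and $u$ has value 1.
- If $u$ is an OR gate, then one of its children, that is, one of its inputs, lies in $F$.
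- If $u$ is the AND of $v$ and $w$, then $u$ and $u'$ lie in $F\setminus C_i$. Their only children, $v$ and $w$, therefore lie in $F$.

If $X_i\in F$, then the output gate lies in $F$, and so $g_i(S)=1$.

Conversely, let $g_i(S)=1$. Add to $C_i$ the vertex $X_i$, all gates of the $i$th circuit with value 1, and their companions. The resulting set is connected by arcs. By induction along the circuit, each added gate has a directed path to $X_i$ within the set, and so does each added companion of an AND gate. Since $X_i\to M_i$, the set encloses $C_i$. Hence $X_i\in\langle C_i\rangle$. Q.E.D.

For example, let $n\ge2$ and take $g_i=\ell_{i+1}$, with indices modulo $n$. We obtain a diagram of size $4n+1$ in which the intervention on all $n$ treatments is identifiable, while the intervention on any nonempty proper subset is not.

COROLLARY 1.

1. The maximum of $\nu(\mathcal F)$ over the union-closed families containing $\emptyset$ is $\Omega(n^{-1/4}2^{n/2})$ and $O(n2^{n/2})$.
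2. For infinitely many $n$ there are such families, with membership decidable in polynomial time, for which $\nu(\mathcal F)\ge2^{n^{\Omega(1)}}$.
3. Deciding whether the effect of one treatment on one outcome is identifiable in a given diagram is P-complete. □

PROOF. For the lower bound in 1, choose any collection of subsets of size $\lfloor n/2\rfloor$. The supersets of its members, together with $\emptyset$, form a union-closed family. For $n\geq2$, this gives $2^{\binom n{\lfloor n/2\rfloor}}$ different families. On the other hand, pad a diagram of size at most $p$ with isolated vertices, and number its vertices in a topological order. There are at most $p^{n+1}2^{p(p-1)}$ results, counting the choice of treatments and outcome. Comparing the two counts gives the bound.

For the upper bound, split the variables into two halves and compute all conjunctions within each half. For each conjunction $\alpha$ of the first half, form $\alpha\wedge\bigvee\beta$, where $\beta$ runs over the conjunctions of the second half for which $\alpha\wedge\beta$ implies $g_i$. The OR of these gates is $g_i$. Thus $\mu(\mathcal F)=O(n2^{n/2})$, and (3.1) applies.

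For 2, take $\mathcal F_\varphi$ with $\varphi$ from (R2), and use Lemma 1(3) and (3.1).

For 3, the hull computation above runs in polynomial time. Apply the construction with $n=1$ to a circuit whose inputs have been replaced by constants. This can be done in logarithmic space, and the effect is identifiable exactly when the circuit has value 0. Hardness follows from (R4). Q.E.D.

## 4. Size of diagrams for which the door criteria suffice

### 4.1. A common consequence of the door criteria

Tian and Pearl [14] showed that the effect of a single treatment is identifiable if no path of arcs among the ancestors of $Y$ joins the treatment to one of its children. Their condition covers the back door and front door criteria, and is called primal fixability in [2]. We apply it to each treatment in turn, after deleting the later ones.

DEFINITION 6. (*Sequential condition*)

The set $S$ satisfies the sequential condition if, for every $X_i\in S$, no path of arcs in $G[D(S_{>i})]$ joins $X_i$ to a child of $X_i$. □

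THEOREM 3.

If $S$ satisfies a door criterion, then it satisfies the sequential condition. If $S$ satisfies the sequential condition, then it is identifiable. □

PROOF. We begin with the second assertion. Suppose that the hull $F$ of a district of $G[D(S)]$ meets $S$, and let $X_i$ be the latest treatment in $F\cap S$. Then $F$ avoids $S_{>i}$, so $F\subseteq D(S_{>i})$. Further, $X_i$ has a child in $F$, and $F$ is connected by arcs. Thus the sequential condition fails. The assertion follows from (2.1).

For the first assertion, suppose that $Z_1,\dots,Z_k$ satisfies a door criterion and that the sequential condition fails at $X=T_a$. Put $G'=G-\{T_{a+1},\dots,T_k\}$. There is a path
$$X=c_0\leftrightarrow c_1\leftrightarrow\dots\leftrightarrow c_m,\qquad X\to c_m,$$
such that each $c_t$ has a directed path $\pi_t$ to $Y$ in $G'$. By (B1), (F1) or (E1), and the order of the treatments, $P_a$ contains no descendant of $X$.

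Let $\Omega$ be a set of vertices of $G'$ containing $X$ and $Y$, to be chosen below. Let $\tau(t)$ be the first vertex of $\pi_t$ that lies in $\Omega$. In particular, $\tau(0)=X$. We use the following observation.

(∗) *Let $s<r$ and $\tau(s)\ne\tau(r)$. Suppose that $K\subseteq\Omega\setminus\{\tau(s),\tau(r)\}$ contains $\tau(t)$ for all $s<t<r$. Then $G'$ has a subgraph $G''$ that meets $\Omega$ only within $K\cup\{\tau(s),\tau(r)\}$, and in which some path between $\tau(s)$ and $\tau(r)$ has arrowheads at both ends and is not blocked by $K$.*

To see this, let $G''$ consist of the arcs from $c_s$ to $c_r$ and, for $s\le t\le r$, the part of $\pi_t$ from $c_t$ to $\tau(t)$. No arrow of $G''$ leaves a vertex of $\Omega$. Consider the walk
$$\tau(s)\leftarrow\dots\leftarrow c_s\leftrightarrow\dots\leftrightarrow c_r\to\dots\to\tau(r).$$
Its colliders are the $c_t$ with $s<t<r$, and they are ancestors of $K$ in $G''$. Its non-colliders lie outside $\Omega$. By the fact proved in the Appendix, $G''$ contains an unblocked path with the same ends. Since no arrow leaves these ends, (∗) follows.

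The path remains unblocked in every graph containing $G''$. It also remains unblocked when vertices outside $G''$ are added to $K$.

*Case 1: $a$ is a back door step.* Take $K=P_a\cup Z_a$ and $\Omega=K\cup\{X,Y\}$. The path $\pi_m$ consists of descendants of $X$ other than $X$, so $\tau(m)=Y$. Let $r$ be the first index with $\tau(r)=Y$, and let $s$ be the last index before $r$ with $\tau(s)=X$. Then (∗) contradicts (B2).

*Case 2: $a$ is a front door step, or the sequence satisfies the extended front door criterion.* Put $e=a$ in the former situation and $e=k$ in the latter. Take
$$\Omega=P_a\cup Z_a\cup\dots\cup Z_e\cup\{X,Y\}.$$
The arrow $X\to c_m$ followed by $\pi_m$ is a directed path avoiding $P_a$ and $T_{a+1},\dots,T_k$. By (F3) or (E3), we have $\tau(m)\in Z_a\cup\dots\cup Z_e$.

Let $s$ be the last index with $\tau(s)\in\{X,Y\}$, so that $s<m$. Let $b$ be the largest index such that $\tau(t)\in Z_b$ for some $t>s$, and let $r$ be the first such $t$. Then $a\le b\le e$, and (∗) applies with
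$$K=P_a\cup Z_a\cup\dots\cup Z_{b-1}.$$
The graph $G''$ contains none of $T_{a+1},\dots,T_k$ and no vertex of $Z_{b+1},\dots,Z_e$.

If $\tau(s)=X$, we obtain a back door path from $T_a$ to $Z_b$ that is not blocked by
$$K\cup\{T_{a+1},\dots,T_b\}=(P_b\cup\{T_b\})\setminus\{T_a\}.$$
This contradicts (F2) or (E2).

If $\tau(s)=Y$, then $G''$ does not contain $X$ either. We obtain a back door path from $Z_b$ to $Y$ that is not blocked by
$$K\cup\{T_a,\dots,T_b\}=P_b\cup\{T_b\}.$$
This contradicts (F4) or (E4). Q.E.D.

In Figure 2, the path $X_2\leftrightarrow L_2\leftrightarrow M_2$ violates the sequential condition for $S=\{X_1,X_2\}$. So no choice of $Z_1,Z_2$ satisfies a door criterion, although the joint effect is identifiable.

### 4.2. Door diagrams and switching networks

DEFINITION 7. (*Door diagram*)

A diagram is a door diagram if every nonempty member of $\mathcal I(G)$ satisfies a door criterion. Different members may use different criteria. The least size of a door diagram with $\mathcal I(G)=\mathcal F$ is denoted by $\nu_d(\mathcal F)$. □

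We call a diagram *direct* if each treatment has a directed path to $Y$ that avoids the other treatments.

THEOREM 4.

Let $n\ge2$. A family $\mathcal F$ equals $\mathcal I(G)$ for some door diagram if and only if it contains $\emptyset$, is union-closed and is tail-closed. In that case:

1. There is a direct diagram of size $\sigma(\mathcal F)+2n+1$ with identifiable family $\mathcal F$, in which every nonempty member of $\mathcal F$ has an admissible sequence.
2. If a door diagram of size $p$ has identifiable family $\mathcal F$, then $\sigma(\mathcal F)\le p^2n^{O(\log n)}$. If that diagram is direct, then $\sigma(\mathcal F)=O(n^2p^2)$. □

PROOF. By Lemma 1, it is enough to convert door diagrams into triangular systems of networks and back, within these bounds.

*From a door diagram to networks.* Put $g_i(S)=1$ when a path of arcs in $G[D(S_{>i})]$ joins $X_i$ to one of its children. This is a triangular system. By Theorem 3 and Definition 7, it defines $\mathcal I(G)$.

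Fix $i$, and let $\delta_v$ be the indicator of $v\in D(S_{>i})$. We first write $\delta_v$ as a monotone formula.

Let $H$ be the acyclic graph on $v$, $Y$ and $X_{i+1},\dots,X_n$ that has an arrow $u\to w$ whenever $G$ has a directed path from $u$ to $w$ with no interior vertex among $X_{i+1},\dots,X_n$. Then $\delta_v=1$ exactly when $H$ has a directed path from $v$ to $Y$ avoiding $S_{>i}$. Let $\lambda_u=\ell_j$ if $u=X_j$ with $j>i$, and $\lambda_u=1$ otherwise. Put $R_1(u,u)=1$. For $u\ne w$, put $R_1(u,w)=\lambda_u$ if $u\to w$ in $H$, and $R_1(u,w)=0$ otherwise. Define
$$R_{2m}(u,w)=\bigvee_{z\in H}\big(R_m(u,z)\wedge R_m(z,w)\big).$$
Since $H$ has at most $n+1$ vertices, $\delta_v=R_m(v,Y)$ as soon as $m\ge n$. This formula has at most $(2n+2)^{\lceil\log_2n\rceil}$ leaves. If $G$ is direct, then $H$ contains $X_j\to Y$ for every $j>i$. In that case $\delta_v$ is a constant or a disjunction of at most $n$ variables.

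Series and parallel connections turn a monotone formula into a network with at most one edge for each leaf. Now take the vertices of $G$ as nodes, and replace each arc $u\leftrightarrow v$ by a network for $\delta_u\wedge\delta_v$. Let $X_i$ be one terminal. Join every child of $X_i$ to a new second terminal by an edge labeled 1. The resulting network computes $g_i$. Summing the sizes over $i$ gives the bounds in 2.

*From networks to a door diagram.* Let networks $N_1,\dots,N_n$ compute a triangular system defining $\mathcal F$, where $N_i$ has no label $\ell_j$ with $j\le i$. This loses no generality, since edges with such labels can be deleted. Begin with the arrows (3.2). For each edge $e$ of $N_i$, add a vertex $L_e$ with a single child. The child is $X_j$ if $e$ is labeled $\ell_j$, and $Y$ if $e$ is labeled 1. Add the following arcs:

- $L_e\leftrightarrow L_{e'}$ when the edges $e$ and $e'$ of $N_i$ share a node;
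- $X_i\leftrightarrow L_e$ when $e$ meets the first terminal of $N_i$;
- $L_e\leftrightarrow M_i$ when $e$ meets the second terminal of $N_i$.

The diagram is direct and has the size stated in 1. A vertex $L_e$ lies in $D(S)$ exactly when the label of $e$ has value 1.

Suppose that $X_i\in S$ and $g_i(S)=1$. Then the district $C$ of $M_i$ in $G[D(S)]$ contains a vertex joined to $X_i$ by an arc. Since $X_i\to M_i$, the set $C\cup\{X_i\}$ encloses $C$. Hence $S$ is not identifiable.

Suppose instead that $S\ne\emptyset$ and $g_i(S)=0$ for all $X_i\in S$. For $X_i\in S$, put
$$K_i=\{X_1,\dots,X_{i-1}\}\cup\{L_e:\ \text{the child of }L_e\text{ is not in }S_{>i}\},$$
where $e$ runs over the edges of all the networks. These sets increase with $i$. We can therefore choose $Z_1,\dots,Z_k$ so that $P_a\cup Z_a=K_i$ whenever $T_a=X_i$. No vertex of $K_i$ is a descendant of $X_i$, so (B1) holds.

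To check (B2), suppose that $G_a$ has a back door path from $X_i$ to $Y$ that is not blocked by $K_i$. All parents of $X_i$ belong to $K_i$. Hence the path begins with an arc to some $L_e$, where $e$ is an edge of $N_i$. Follow the path for as long as it stays among the vertices made from $N_i$.

It cannot leave such a vertex $L_e$ along its arrow. Indeed, if that arrow is present in $G_a$, then $L_e\in K_i$, and the path is blocked. So these vertices are all colliders, and the path next reaches $M_i$.

If one of these edges $e$ had a label with value 0, then the child of $L_e$ would lie in $S_{>i}$. The vertex $L_e$ would then be outside $K_i$ and have no child in $G_a$, so it would block the path. Thus all these labels have value 1, and the corresponding edges connect the terminals of $N_i$. This contradicts $g_i(S)=0$.

The sequence is therefore admissible, and $S$ is identifiable by Theorem 3. Q.E.D.

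For example, let $n=2$, let $N_1$ be a single edge labeled $\ell_2$, and let $N_2$ have no edges. The construction gives Figure 1, with identifiable family $\{\emptyset,\{X_2\},\{X_1,X_2\}\}$. The family of Figure 2 is not tail-closed, so no door diagram of any size has it.

Within a given diagram, the two criteria of [6] cover interventions that admissibility misses. Theorem 4 shows that they nevertheless produce no new identifiable family. Any door diagram of size $p$ can be replaced by one of size $p^2n^{O(\log n)}$, with the same family, for which admissibility alone suffices.

The factor $n^{O(\log n)}$ in the comparison with switching networks cannot be removed.

PROPOSITION 1.

For infinitely many $n$, there is a door diagram $G$ of size $n+3$ with $\sigma(\mathcal I(G))\ge n^{\Omega(\log n)}$. □

PROOF. Let $\Gamma$ have $N$ layers of $N$ nodes, with all directed edges from each layer to the next. Choose a source in the first layer and a sink in the last. List $X_1$ and then one treatment for each edge of $\Gamma$, layer by layer. After each treatment in this list, insert one more treatment, called a separator. This gives $X_1,\dots,X_n$ with $n=O(N^3)$.

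Add two vertices $L$ and $M$, and draw
$$X_1\to\dots\to X_n\to Y,\qquad X_1\to M\to Y,\qquad X_1\leftrightarrow L\leftrightarrow M.$$
Draw an arrow from the treatment of an edge to that of each edge starting where it ends. Draw arrows from $L$ to the treatments of the edges leaving the source. Draw arrows to $Y$ from the treatments of the edges entering the sink. Let $\varphi(\ell_2,\dots,\ell_n)$ be the indicator of $L\in D(S)$.

If $X_1\in S$ and $\varphi(S)=1$, then $\{X_1,L,M\}$ encloses the district $\{L,M\}$, so $S$ is not identifiable. Every other nonempty $S$ has an admissible sequence. At $X_1$, condition on nothing: an unblocked back door path would have to continue from $L$ as a directed path to $Y$ avoiding $S$. At $X_i$ with $i>1$, condition on $\{L,X_1,\dots,X_{i-1}\}$: this set contains all parents of $X_i$, and $X_i$ meets no arc. Thus $G$ is a door diagram with family $\mathcal F_\varphi$.

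When the variables of the separators are set to 0, the function $\varphi$ becomes connectivity from source to sink in $\Gamma$. Give the edge from node $u$ of one layer to node $v$ of the next the value 1 if $u=v$, and a common variable $x_{uv}$ in all layers otherwise. This yields directed connectivity on $N$ vertices. The bound follows from Lemma 1(3) and (R3). Q.E.D.

### 4.3. An exponential gap

THEOREM 5.

There are a constant $c>0$ and, for infinitely many $n$, families $\mathcal F_n$ of subsets of $n$ treatments such that
$$\nu(\mathcal F_n)\le n^{O(1)},\qquad 2^{n^c}\le\nu_d(\mathcal F_n)<\infty.$$ □

PROOF. Take $\mathcal F_n=\mathcal F_\varphi$, where $\varphi$ is the function of (R1) on $n-1$ variables. The system $\varphi,0,\dots,0$ has circuits of polynomial size, so Theorem 2 gives the first bound. The system is triangular, so $\nu_d(\mathcal F_n)$ is finite by Lemma 1 and Theorem 4.

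By Lemma 1(3), $\varphi$ has a switching network of size at most $\sigma=\sigma(\mathcal F_n)$. Such a network has $O(\sigma)$ nodes that are not isolated. Its connectivity can be computed by $O(\log\sigma)$ Boolean squarings of the adjacency matrix, with ones on the diagonal. With gates of two inputs, forming the matrix and each squaring take depth $O(\log\sigma)$. Thus $\varphi$ has monotone depth $O(\log^2\sigma)$, and (R1) gives $\log\sigma\ge n^{\Omega(1)}$. By Theorem 4,
$$2\log\nu_d(\mathcal F_n)\ \ge\ \log\sigma-O(\log^2n)\ \ge\ n^{\Omega(1)}.$$
Q.E.D.

In these families, every intervention that omits $X_1$ is identifiable. The whole gap comes from one question, namely which other treatments must be fixed together with $X_1$. The proof uses the door criteria only through Theorem 3. The same lower bound therefore holds after adding any further criteria that imply the sequential condition.

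## Appendix

[Graph terminology]

We write $G[F]$ for the subgraph induced by $F$, and $G-S$ for $G[V\setminus S]$. Parents, children, ancestors and descendants refer to arrows only. Each vertex is its own ancestor and descendant. A *district* is a connected component with respect to arcs. An edge *points into* a vertex if it has an arrowhead there, so an arc points into both its ends.

A walk may repeat vertices, and a path may not. An interior occurrence of a vertex is a *collider* if both adjacent edges point into it. A path or walk is *unblocked* by $K$ if all its colliders are ancestors of $K$ and none of its non-colliders lies in $K$. A *back door path* from $v$ is a path whose first edge points into $v$.

[From walks to paths]

We used the standard fact that an unblocked walk between two distinct vertices outside $K$ yields an unblocked path between them. Suppose that a vertex $v$ occurs twice, and cut out the part between the two occurrences. If $v$ is an end of the shorter walk, there is nothing to check. If $v$ becomes a non-collider, then one of its two occurrences was a non-collider, so $v\notin K$. If $v$ becomes a collider, then either its first occurrence was a collider, or the walk left that occurrence along an arrow. In the latter case, by acyclicity, the walk followed arrows to a collider before returning to $v$. In both cases $v$ is an ancestor of $K$. The shorter walk is thus unblocked, and repeating the step gives a path.
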